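\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage[round]{natbib}

\newtheorem{observation}{Observation}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Fmax}{F_{\max}}

\begin{document}

\title{A short analysis of online joint replenishment combined with single machine scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits an online problem in which unit-time jobs with distinct integer release dates are processed on a single machine. Every job needs a replenishment of a common resource between its release and its start. A replenishment costs a positive integer $K$, and the sum of the replenishment costs and the maximum flow time is to be minimized. Gy\"orgyi, Kis and Tam\'asi gave a 2-competitive algorithm whose ratio tends to $\sqrt2$ on long inputs in which consecutive release dates differ by at most a constant $p$.

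We give a short, self-contained proof of both statements and of their tightness, by comparing two covers of the release dates with intervals. The factor 2 follows from counting the intervals, which streamlines an argument known for TCP acknowledgment. The factor $\sqrt2$ follows from adding up their lengths. This also repairs the original proof of the limit, and shows that on every $n$-job input with gaps at most $p$ the ratio is within $2(K+p)/\sqrt{Kn}$ of $\sqrt2$.
\end{abstract}

\section{Introduction}

The subject of this paper is a model of \citet{gktb} that joins replenishment decisions with machine scheduling. Jobs arrive over time, and each of them waits first for a replenishment, and then for the machine. Frequent replenishments are expensive, while rare ones lead to long flow times. An online algorithm has to balance the two costs without knowing the future arrivals.

For unit-time jobs with distinct integer release dates and the maximum flow time objective, \citet{gkt} proposed to replenish for the $i^{th}$ time when the flow time of a waiting job is about to exceed $Ki$, where $K$ is the cost of a replenishment. Their main result has two parts: this algorithm is 2-competitive, and its ratio tends to $\sqrt2$ on long inputs with bounded gaps between the arrivals. In both parts they pass to a special class of inputs, sparse or evenly spaced, and determine the exact offline optimum for that class.

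We prove both parts directly on the given input. The algorithm covers the release dates with disjoint intervals of lengths $K,2K,\ldots,qK$, and pays $2Kq$. An optimal solution covers them with $m$ intervals of a common length $F$, and pays $Km+F$. Comparing the numbers of the intervals gives the factor 2, and comparing their total lengths gives $\sqrt2$. We do not transform the input, bring the optimal solution to a normal form, or rely on an exact formula for the optimum.

{\it Notation.\/} A job $j$ with release date $r_j$ and starting time $S_j$ has flow time $F_j=S_j+1-r_j$, and $\Fmax=\max_j F_j$. In the three-field scheme of \citet{graham}, as extended by \citet{gktb}, our problem is $1|jrp,s=1,p_j=1,\textit{distinct } r_j|\Fmax+c_\Q$, where $c_\Q$ is the total replenishment cost. An \emph{interval} is always a set of consecutive integers, and its \emph{length} is the number of its elements.

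{\it Related work.\/} Without the machine, the problem is a variant of TCP acknowledgment. For the sum of the delays, \citet{dooly} showed that it is 2-competitive to acknowledge whenever the new delay cost equals the cost of an acknowledgment. \citet{albers} studied the number of acknowledgments plus the maximum delay. They already used linearly growing waiting times, and proved that the best deterministic ratio in their model is $\pi^2/6$. With the machine, \citet{gktb} obtained the ratio $\sqrt2$ when a job arrives in every time unit.

The shortest earlier argument for the factor 2 that we know of is due to \citet[Theorem~1.1]{bhore}. They treat acknowledgments with the maximum of monotone batch delay costs, without a machine. They observe that an optimal solution which does not acknowledge in the $i^{th}$ phase of the greedy algorithm has delay cost at least $i$. Then they distinguish two cases by the number of optimal acknowledgments, and consider the best placement of these among the phases. Our proof of the factor 2 rests on the same observation, for which we claim no novelty. The gain at this step is modest: one direct count replaces the two cases and the placement argument. The larger simplification concerns the limit $\sqrt2$, which their theorem does not address. There we keep the square-root balancing that \citet{gkt} used for evenly spaced jobs, familiar from the economic order quantity formula, but we apply it to the time spanned by the input. Our proofs do not invoke any result of these papers.

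{\it Organization of the paper.\/} Section~\ref{sec:form} defines the problem and summarizes the results. Section~\ref{sec:offline} estimates the offline optimum, and Section~\ref{sec:online} contains the algorithm and the two theorems. Section~\ref{sec:random} gives a consequence for random input, and Section~\ref{sec:concl} closes the paper.

\section{Problem formulation and overview of the results}\label{sec:form}

An input $I$ consists of $n\ge1$ unit-time jobs with integer release dates $0\le r_1<\dots<r_n$. The cost of a replenishment is an integer $K\ge1$. A \emph{solution} consists of starting times $S_j$ and a set $\Q$ of replenishment times. It is feasible if $|S_j-S_k|\ge1$ for $j\ne k$, and each job $j$ has some $\sigma\in\Q$ with $r_j\le\sigma\le S_j$. Its cost is $K|\Q|+\Fmax$, and $OPT(I)$ denotes the least cost of a feasible solution. We take all times to be integers, since rounding them down keeps a solution feasible and does not raise its cost.

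An online algorithm learns of a job at its release date, together with whether it is the last one, and its decisions are final. The input is \emph{$p$-bounded}, for an integer $p\ge1$, if $r_{j+1}-r_j\le p$ for all $j<n$. It is \emph{$p$-regular} if $r_j=(j-1)p$ for all $j$, and \emph{sparse} if $r_{j+1}-r_j\ge Kj$ for all $j<n$. The \emph{span} of the input is $T=r_n-r_1+1$.

\paragraph{Example}
Let $K=2$, and let the release dates be $0,1,3,4,6,9$. They are covered by the intervals $[0,4]$ and $[5,9]$ of length 5. Replenish at the right endpoints 4 and 9, and start each job $j$ at $r_j+4$. The jobs do not overlap, because they are all delayed by the same amount. The cost is $2K+5=9$.

\medskip
Let $ALG(I)$ be the cost of the algorithm of \citet{gkt}, recalled below as Algorithm~\ref{alg}. Table~\ref{tab} lists our results. The first two rows imply Theorems~1 and~2 of that paper, including the tightness of both constants.

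\begin{table}[h]
\caption{Results on Algorithm~\ref{alg} for unit-time jobs with distinct integer release dates.}\label{tab}
\begin{center}
\begin{tabular}{lll}
\hline
Restriction & Result & Proof\\
\hline
-- & $ALG\le 2\,OPT-2$, with equality on sparse input & Theorem~\ref{thm:two}\\
$p$-bounded & $|ALG/OPT-\sqrt2|\le 2(K+p)/\sqrt{Kn}$ & Theorem~\ref{thm:sqrt}\\
i.i.d.\ geometric gaps & $ALG/OPT\to\sqrt2$ almost surely, for fixed $K$ & Corollary~\ref{cor}\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Bounds on the offline optimum}\label{sec:offline}

From now on, $m$ and $F$ denote the number of replenishments and the maximum flow time of a fixed optimal solution, so $OPT(I)=Km+F$. In this solution $S_j<r_j+F$ for each job $j$, hence feasibility gives the following.

\begin{observation}\label{obs:cover}
The optimal solution has a replenishment in $[r_j,r_j+F)$ for every job $j$. Equivalently, the $m$ intervals of length $F$ that end at its replenishment times cover all release dates.
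\end{observation}

This is all that the factor 2 requires. The rest of the section concerns $p$-bounded input.

\begin{observation}\label{obs:span}
If $k$ intervals of total length $L$ cover the release dates of a $p$-bounded input, then $T\le L+kp$.
\end{observation}

\begin{proof}
Each integer $t\in[r_1,r_n]$ has a release date in $[t-p,t]$. So after extending each interval by $p$ to the right, the intervals cover all $T$ elements of $[r_1,r_n]$.
\end{proof}

\begin{lemma}\label{lem:opt}
If $I$ is $p$-bounded, then $|OPT(I)-2\sqrt{KT}|\le K+p$.
\end{lemma}

\begin{proof}
The two observations give $T\le m(F+p)$. By the inequality of arithmetic and geometric means,
\[
OPT(I)+p=Km+(F+p)\ge2\sqrt{KT}.
\]
Conversely, let $d=\lceil\sqrt{KT}\rceil$, and cover $[r_1,r_n]$ by $\lceil T/d\rceil$ intervals of length $d$. Replenish at their right endpoints, and start each job $j$ at $r_j+d-1$. The starting times are distinct, and an interval containing $r_j$ ends in $[r_j,r_j+d-1]$, so this solution is feasible. Therefore
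\[
OPT(I)\le K\lceil T/d\rceil+d\le 2\sqrt{KT}+K+1.\qedhere
\]
\end{proof}

\section{Analysis of the online algorithm}\label{sec:online}

\begin{algorithm}[h]
\caption{The online algorithm of \citet{gkt}}\label{alg}
Start with $t:=0$ and $\Fmax:=0$, and repeat the following until the last job is scheduled.
\begin{enumerate}
\item Let $B_t$ consist of the jobs that are released by time $t$ and are not yet scheduled.
\item Compute the largest flow time $\Fmax^u$ that would arise in $B_t$ by running its jobs back to back from $t$, earliest release first. If $B_t$ is empty, put $\Fmax^u:=0$.
\item If $\Fmax^u=\Fmax+K$, then replenish at $t$, run $B_t$ in this way, add $K$ to $\Fmax$, and add $|B_t|$ to $t$. Otherwise add 1 to $t$.
\end{enumerate}
\end{algorithm}

We describe the run of Algorithm~\ref{alg} by the \emph{windows}
\[
W_i=[a_i,\,a_i+Ki),\qquad i=1,\ldots,q.
\]
Here $a_i$ is the smallest release date not covered by $W_1,\ldots,W_{i-1}$, and $q$ is the first index at which all release dates are covered. The windows are pairwise disjoint, and $W_i$ has length $Ki$. Let $\tau_i=a_i+Ki-1$ be its last element.

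\begin{proposition}\label{prop:alg}
Algorithm~\ref{alg} returns a feasible solution with replenishment times $\tau_1,\ldots,\tau_q$, and $ALG(I)=2Kq$.
\end{proposition}

\begin{proof}
Let $a$ be the earliest release date in a nonempty set $B_t$. The release dates are distinct integers, so the $k^{th}$ job of $B_t$ is released at $a+k-1$ or later, and it would complete at $t+k$. Thus the first job has the largest flow time, and $\Fmax^u=t+1-a$.

Suppose that the algorithm has scheduled exactly the jobs released in the first $i-1$ windows, $\Fmax=K(i-1)$, and $t\le\tau_i$. This holds at the start for $i=1$. While $t<a_i$, the set $B_t$ is empty, and afterwards the test in step~3 reads $t+1-a_i=Ki$. So the next replenishment is at $\tau_i$, and it serves the jobs released in $W_i$, with maximum flow time $Ki$. There are at most $Ki$ such jobs. Hence, if $i<q$, the machine is free and the algorithm resumes by time
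\[
\tau_i+Ki<a_{i+1}+Ki\le\tau_{i+1},
\]
which completes the induction. The $q$ replenishments cost $Kq$, and the maximum flow time is $Kq$.
\end{proof}

\begin{theorem}\label{thm:two}
For every input $I$ of unit-time jobs with distinct integer release dates, $ALG(I)\le2\,OPT(I)-2$, with equality if $I$ is sparse. The competitive ratio of Algorithm~\ref{alg} is exactly 2.
\end{theorem}

\begin{proof}
Every window begins at a release date, so by Observation~\ref{obs:cover}, each window of length at least $F$ contains one of the $m$ optimal replenishments. The windows are disjoint, and at most $(F-1)/K$ of them are shorter than $F$. Hence $q\le m+(F-1)/K$, that is,
\[
ALG(I)=2Kq\le2(Km+F-1)=2\,OPT(I)-2.
\]

If $I$ is sparse, then each job has its own window, so $ALG(I)=2Kn$. Replenishing and starting each job at its release date costs $Kn+1$. Thus equality holds, and the ratio $2Kn/(Kn+1)$ tends to 2 as $n\to\infty$.
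\end{proof}

\begin{theorem}\label{thm:sqrt}
For every $p$-bounded input $I$ of $n$ unit-time jobs with distinct integer release dates,
\[
\left|\frac{ALG(I)}{OPT(I)}-\sqrt2\right|\le\frac{2(K+p)}{\sqrt{Kn}}.
\]
In particular, for fixed $K$ and $p$, the ratio tends to $\sqrt2$ as $n\to\infty$, uniformly over these inputs.
\end{theorem}

\begin{proof}
The first $q-1$ windows are disjoint subsets of $[r_1,r_n]$, and all $q$ windows cover the release dates. With Observation~\ref{obs:span}, this gives
\[
\frac{Kq(q-1)}{2}\le T\le\frac{Kq(q+1)}{2}+qp.
\]
Multiplying by $2K$, we get $(Kq-K)^2\le2KT\le(Kq+K+p)^2$. Since $ALG(I)=2Kq$, it follows that
\[
|ALG(I)-2\sqrt{2KT}|\le2(K+p).
\]
Together with Lemma~\ref{lem:opt}, this yields
\[
|ALG(I)-\sqrt2\,OPT(I)|\le(2+\sqrt2)(K+p)\le4(K+p).
\]
Finally, $n\le mF$ by Observation~\ref{obs:cover}, so $OPT(I)=Km+F\ge2\sqrt{Kn}$. Dividing by $OPT(I)$ proves the theorem.
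\end{proof}

\paragraph{Remark}
The use of the span also closes two gaps in the proof of Theorem~2 in the August 2022 version of \citet{gkt}. That proof applies the bound $OPT(I)\ge2\sqrt{npK}-p+1$, derived for $p$-regular input, to any $p$-bounded input with $n$ jobs. However, the input with release dates $0,1,\ldots,99$ is 4-bounded, and for $K=1$ its optimum is 20, whereas the bound would give 37. Moreover, the tightness argument uses $2\sqrt{2npK}$ as a lower bound on $ALG(I)$, although it was derived as an upper bound. By Theorem~\ref{thm:sqrt}, the stated result is nevertheless correct.

\section{Random input}\label{sec:random}

\citet{gkt} observed in experiments that the ratio also approaches $\sqrt2$ when the gaps are geometrically distributed. Since Theorem~\ref{thm:sqrt} allows $p$ to grow with $n$, it yields a proof.

\begin{corollary}\label{cor}
Fix $K$ and $0<\beta<1$. Let $X_1,X_2,\ldots$ be independent with $P(X_j=k)=(1-\beta)^{k-1}\beta$ for $k\ge1$, and let $I_n$ have the release dates $r_j=X_1+\dots+X_j$, $1\le j\le n$. Then $ALG(I_n)/OPT(I_n)\to\sqrt2$ almost surely.
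\end{corollary}

\begin{proof}
The probabilities $P(X_j>j^{1/4})=(1-\beta)^{\lfloor j^{1/4}\rfloor}$ have a finite sum. By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. In that case $I_n$ is $\lceil n^{1/4}\rceil$-bounded for all large $n$, and the bound of Theorem~\ref{thm:sqrt} tends to 0.
\end{proof}

\section{Conclusions}\label{sec:concl}

For unit-time jobs with distinct integer release dates, we derived the ratio 2 of Algorithm~\ref{alg}, its limit $\sqrt2$ on $p$-bounded input, and the tightness of both from two interval covers of the release dates. The machine causes little difficulty because an interval never receives more work than its length. This fails for arbitrary processing times or coinciding release dates, and our analysis does not cover those cases. It would be interesting to see whether they admit a comparably short argument.

\begin{thebibliography}{9}

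\bibitem[Albers and Bals(2005)]{albers}
S.~Albers and H.~Bals.
\newblock Dynamic TCP acknowledgment: Penalizing long delays.
\newblock \emph{SIAM Journal on Discrete Mathematics}, 19(4):938--951, 2005.

\bibitem[Bhore et~al.(2026)]{bhore}
S.~Bhore, M.~Paw{\l}owski, and S.~W. Umboh.
\newblock Online TCP acknowledgment under general delays.
\newblock In \emph{APPROX/RANDOM 2026}, LIPIcs, article 26, 2026. arXiv:2604.13428.

\bibitem[Dooly et~al.(2001)]{dooly}
D.~R. Dooly, S.~A. Goldman, and S.~D. Scott.
\newblock On-line analysis of the TCP acknowledgment delay problem.
\newblock \emph{Journal of the ACM}, 48(2):243--273, 2001.

\bibitem[Graham et~al.(1979)]{graham}
R.~L. Graham, E.~L. Lawler, J.~K. Lenstra, and A.~H.~G. Rinnooy~Kan.
\newblock Optimization and approximation in deterministic sequencing and scheduling: a survey.
\newblock \emph{Annals of Discrete Mathematics}, 5:287--326, 1979.

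\bibitem[Gy\"orgyi et~al.(2022)]{gkt}
P.~Gy\"orgyi, T.~Kis, and T.~Tam\'asi.
\newblock An online joint replenishment problem combined with single machine scheduling.
\newblock arXiv:2208.02748, August 2022.

\bibitem[Gy\"orgyi et~al.(2023)]{gktb}
P.~Gy\"orgyi, T.~Kis, T.~Tam\'asi, and J.~B\'ek\'esi.
\newblock Joint replenishment meets scheduling.
\newblock \emph{Journal of Scheduling}, 26(1), 2023. Preprint arXiv:2104.09178, 2021.

\end{thebibliography}

\end{document}
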